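# Adv-SSL at Its Limit: Self-Supervised Representation Learning with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about self-supervised learning is how much unlabeled data it needs. For Adv-SSL, which fits a norm-constrained ReLU encoder with a covariance regularizer, Duan et al. proved an end-to-end upper bound. We determine the true rate. Suppose there are $n$ unlabeled samples in dimension $d\ge4$, $m$ augmentations, a norm budget $\mathcal K$, a Wasserstein shift $\epsilon_1$, and an $\alpha$-Hölder population encoder of small risk, with $1\le\alpha<d/2$. Up to an arbitrarily small power of $n$, the worst-case downstream error beyond the outlier mass is
$$\min\big\{1,\ m\mathcal K^{-4\alpha/(d-2\alpha)}+m\mathcal K^2/n+\mathcal K\epsilon_1\big\}$$
for sufficiently deep and wide networks. At the prescribed budget, the published exponent $\alpha/(32(\alpha+d+1))$ can therefore be multiplied by 32 and by no more. The best budget gives $mn^{-2\alpha/d}$. So Adv-SSL needs about $m^{d/(2\alpha)}$ unlabeled samples at any budget, although another estimator needs only $O(m)$. The lower bounds hold for every empirical risk minimizer.

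## 1 Introduction

Pretraining on unlabeled data is useful because it reduces the number of labels needed later. A theory of pretraining should say what this saving costs in unlabeled samples. Upper bounds alone cannot do so, since a slow rate may come from the problem, the method or the proof.

One family of methods aligns two augmented views of each image and prevents collapse by pushing their cross-covariance toward the identity [3, 5]. Huang et al. [2] analyzed such losses at the population level under the $(\sigma,\delta)$-augmentation condition. Duan et al. [1] introduced Adv-SSL and carried the analysis to finite samples. With budget $\mathcal K\asymp n^{(d+1)/(2(\alpha+d+1))}$ and at least $n_t$ labels per class, their guarantee is
$$\mathbb E\,\mathrm{Err}\lesssim(1-\sigma)+m^2n^{-\frac{\min\{\alpha,\epsilon_{\mathcal A},\epsilon_{\rm ds}\}}{32(\alpha+d+1)}}+n_t^{-1/2},\tag{1}$$
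where $\epsilon_{\mathcal A}$ and $\epsilon_{\rm ds}$ measure augmentation quality and domain similarity. This leaves three questions. *What is the correct exponent? Can another budget remove the curse of dimensionality? How many samples do $m$ augmentations require?*

Two things make lower bounds difficult here. First, a minimax argument cannot give a dimension-dependent rate, because some estimator achieves $m/n$ (Proposition 1). Second, the empirical risk has many minimizers, and one bad minimizer says little about the others.

We give two constructions that force all minimizers to fail. When the budget is large, a slight class imbalance makes the regularizer recruit isolated training pairs into the lightest class, which erases their labels. When the budget is small, a chain of outliers that a smooth encoder separates at no cost ties two classes together. The two failures meet at $\mathcal K\approx n^{1/2-\alpha/d}$, and a new upper bound matches both.

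### 1.1 Contributions

- We prove a fast-rate upper bound that is linear in $m$ and exponentially small in $n_t$ (Theorem 1).
- We show that large budgets destroy label information for every minimizer and every downstream classifier, even when augmentations preserve labels and the population encoder is perfect (Theorem 2).
- We prove the matching lower bound for small budgets (Theorem 3). This gives the exact rate at every budget (Corollary 1).

### 1.2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathcal W$ for the 1-Wasserstein distance. A ReLU network with hidden affine maps $(V_l,b_l)_{l<L}$ and output matrix $V_L$ has depth $L$ and *cost*
$$\kappa=\|V_L\|_\infty\prod_{l<L}\max\{\|(V_l,b_l)\|_\infty,1\},$$
where $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. Each output coordinate is $\kappa$-Lipschitz.

For $0<B_1<B_2$, let $\mathbb S=\{z\in\mathbb R^K:B_1\le|z|\le B_2\}$. The class $\mathcal F$ consists of the networks of width $W$, depth $L$ and cost at most $\mathcal K$ that map $[0,1]^d$ into $\mathbb S$. Throughout, $\mathcal K\ge\mathcal K_{\min}$, a sufficiently large constant. For $\omega\in(0,1)$, the architecture is *$\omega$-ample* if $L\ge L_\omega$ and $W\ge\mathcal K^{L_\omega}$. The constant $L_\omega$ is chosen to accommodate the constructions of Appendix F.

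Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d,\alpha,K,\lambda,B_1,B_2,L,\omega$ and on $H,M,p_0$ below. They depend on nothing else.

### 1.3 Organization

Section 2 defines the estimator, Section 3 states the results, and Section 4 compares them with (1). Section 5 concludes. The appendices contain related work (A), a discussion of the assumptions (B), and the proofs (C–F).

## 2 Adv-SSL under a Norm Budget

### 2.1 Notations

Images lie in $[0,1]^d$ and belong to one of $K$ classes. The source and target laws are $\mathbb P_s$ and $\mathbb P_t$, with class-conditional laws $\mathbb P_s(k)$ and $\mathbb P_t(k)$. The *views* of $x$ are $A_1x,\dots,A_mx$. A training pair $(X_1,X_2)$ consists of two independent uniform views of one image drawn from $\mathbb P_s$. We observe $n$ independent pairs.

### 2.2 The estimator

Put $\Sigma(f)=\mathbb Ef(X_1)f(X_2)^\top$ and fix $\lambda>0$. The risk is
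$$\mathcal L=\mathcal L_{\rm align}+\lambda\mathcal R,\qquad \mathcal L_{\rm align}(f)=\mathbb E|f(X_1)-f(X_2)|^2,\qquad\mathcal R(f)=\|\Sigma(f)-I\|_F^2 .$$
Hats denote empirical versions. The inner maximum in the min-max problem of [1] equals $\widehat{\mathcal L}(f)$, so the Adv-SSL estimator is
$$\hat f\in\arg\min_{f\in\mathcal F}\widehat{\mathcal L}(f).$$
Any measurable choice of minimizer based on the unlabeled sample is allowed.

## 3 Matching End-to-End Bounds

### 3.1 Problem formulation

We condition on the numbers of labeled target images in the classes, and let $n_t$ be the smallest. The template $\hat\mu_k$ is the average of $f$ over two random views of each labeled image of class $k$. As in [1], the probe and its error are
$$Q_f(x)=\arg\max_k\hat\mu_k^\top f(x),\qquad\mathrm{Err}(Q_f)=\mathbb P_t\{Q_f(x)\ne y\}.$$
A fraction $1-\sigma$ of each class will be unconstrained, so we study the *excess error*
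$$\mathcal E(f)=\mathbb E\big(\mathrm{Err}(Q_f)-(1-\sigma)\big)_+ .$$

### 3.2 Assumptions

**Assumption 1.** Among maps $[0,1]^d\to\mathbb S$, the risk has a minimizer $f^*$ whose coordinates lie in the $\alpha$-Hölder ball of radius $H$.

**Assumption 2.** Each $A_i$ is an $M$-Lipschitz self-map of the cube, and $A_1$ is the identity. Each source class has probability at least $p_0$. It contains a *main part* of conditional probability at least $\sigma$, in which any two images have views within distance $\delta$ of each other. Its remaining images are *outliers*.

**Assumption 3.** $\mathcal W(\mathbb P_s(k),\mathbb P_t(k))\le\epsilon_1$ for all $k$.

Unlike [1], we take the representation dimension equal to $K$ and keep $\mathcal L(f^*)$ in the bound. Appendix B explains both changes.

### 3.3 Upper bound

For $\alpha<d/2$, write $\beta=4\alpha/(d-2\alpha)$.

**Theorem 1.** *Under Assumptions 1–3, if $1-\sigma\le c$ and $\mathcal K\delta\le c$, then*
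$$\mathcal E(\hat f)\lesssim m\Big(\inf_{\mathcal F}\mathcal L+\frac{\mathcal K^2\log^3n}{n}\Big)+\mathcal K\epsilon_1+e^{-cn_t}.$$
*The infimum satisfies the following bounds.*

(a) *If $W\ge C\mathcal K^{(2d+\alpha)/(2d+2)}$ and $L\ge2\lceil\log_2(d+\lceil\alpha\rceil-1)\rceil+2$, as in [1], it is at most $2\mathcal L(f^*)+C\mathcal K^{-2\alpha/(d+1)}$.*

(b) *If $d\ge4$, $\alpha<d/2$ and the architecture is $\omega$-ample, it is at most $2\mathcal L(f^*)+C\mathcal K^{-\beta+\omega}$.*

### 3.4 Lower bounds

For the lower bounds, let $d\ge4$ and $K\ge3$. Take $B_1^2=K(1-\tau)$ and $B_2^2=K(1+\tau)$ for any fixed $\tau\in(0,1)$, and $p_0=1/(4K)$. The constants $H,M,m_0$ and the sample size $n$ are sufficiently large. An *instance* is a choice of laws, classes and augmentations satisfying Assumptions 1–3.

**Theorem 2 (large budgets).** *Let $\alpha>0$, $3\le m\le n/\log n$, $\mathcal K_{\min}\le\mathcal K_0\le\sqrt n$ and $\epsilon_1\ge0$. There is an instance with $\sigma=1$, $\delta=0$ and label-preserving augmentations that has the following properties.*

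(a) *The encoder $f^*$ is constant on each class, with orthogonal values, and $\mathcal L(f^*)\lesssim\big((\mathcal K_0^{2-\omega}/n)^2+1/n\big)\log^2n$.*

(b) *With probability at least $c$, for every $\mathcal K\ge\mathcal K_0$ with an $\omega$-ample architecture, every minimizer $\hat f$ and every map $h:\mathbb R^K\to\{1,\dots,K\}$,*
$$\mathbb P_t\{h(\hat f(x))\ne y\}\gtrsim\min\Big\{1,\ \frac{m\mathcal K_0^{2-\omega}}n+\mathcal K_0\epsilon_1\Big\}.$$

*A variant of the instance has $\mathcal L(f^*)=0$, and there (b) holds for at least one minimizer.*

**Theorem 3 (small budgets).** *Let $1\le\alpha<d/2$, $m\ge m_0$ and $0<s\le c$. Let $\mathcal K_0\ge\mathcal K_{\min}$ satisfy $\mathcal K_0^{\beta+2}\le sn/\log^2n$. There is an instance with $1-\sigma=s$, $\delta=0$, $\mathbb P_s=\mathbb P_t$ and $\mathcal L(f^*)=0$ that has the following property. With probability at least $1/2$, for every $\mathcal K\le\mathcal K_0$, every $W\ge C$ and every minimizer $\hat f$,*
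$$\mathrm{Err}(Q_{\hat f})\ge s+c\min\{1,\ ms\mathcal K_0^{-\beta}\}.$$

### 3.5 The exact rate

**Corollary 1.** *Let $1\le\alpha<d/2$, $m_0\le m\le n/\log n$, $\mathcal K\le\sqrt n$ and $n_t\ge\log^2n$, and let the architecture be $\omega$-ample. Put $\rho=\mathcal K^{-\beta}+\mathcal K^2/n$. Consider the instances with $1-\sigma\le1/\log n$, $\mathcal K\delta\le c$ and $\mathcal L(f^*)\le\rho$. For every rule that selects a minimizer, the supremum of $\mathcal E(\hat f)$ over these instances is within a factor $n^\omega$ of*
$$\min\{1,\ m\rho+\mathcal K\epsilon_1\}.$$

*Proof.* Theorem 1(b) gives the upper bound. Theorem 2 with $\mathcal K_0=\mathcal K$ gives the terms $m\mathcal K^2/n$ and $\mathcal K\epsilon_1$. Its instance has $\mathcal L(f^*)=o(\rho)$, because $\mathcal K^{2-\omega}/n\le n^{-\omega/2}$ and $\rho\ge n^{-2\alpha/d}$. If $\mathcal K^{\beta+2}\le n/\log^3n$, Theorem 3 with $s=1/\log n$ gives the remaining term. Otherwise $\mathcal K^{-\beta}\le\mathcal K^2\log^3n/n$, and that term is already covered. ∎

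**The prescribed budget.** In [1], $\delta\lesssim n^{-(\epsilon_{\mathcal A}+d+1)/(2(\alpha+d+1))}$, and $\epsilon_1$ obeys the same bound with $\epsilon_{\rm ds}$ in place of $\epsilon_{\mathcal A}$. With their budget and $\mathcal L(f^*)=0$, Theorem 1(a) gives
$$\mathcal E(\hat f)\lesssim mn^{-\frac{\alpha}{\alpha+d+1}}\log^3n+n^{-\frac{\epsilon_{\rm ds}}{2(\alpha+d+1)}}+e^{-cn_t}.$$
The exponent $\epsilon_{\mathcal A}>0$ has no effect on this rate. Ample architectures are among those that [1] allows. Theorem 2 therefore shows, for every $\alpha>0$, that neither power of $n$ can be improved, nor can the power of $m$.

**The best budget.** Let $\epsilon_1=0$. The choice $\mathcal K=n^{1/2-\alpha/d}$ in Corollary 1 gives excess error at most $2mn^{-2\alpha/d+\omega}$. Conversely, apply Theorems 2 and 3 with $s=1/\log n$ and $\mathcal K_0^{\beta+2}=n/\log^3n$. This produces two instances with $\mathcal L(f^*)\le n^{-2\alpha/d}$. Every budget, with an ample architecture, has
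$$\mathcal E(\hat f)\gtrsim\min\{1,\ mn^{-2\alpha/d-\omega}\}$$
on one of them.

**The price of $m$ augmentations.** Once $m\ge n^{2\alpha/d+\omega}$, the worst-case error stays bounded away from zero at every budget, although $\sigma\to1$. Adv-SSL thus needs $m^{d/(2\alpha)}$ unlabeled samples, up to an arbitrarily small change in the exponent. The next result applies to both hard instances and shows that this cost belongs to the method.

**Proposition 1.** *Under Assumptions 1–3, suppose that $\alpha\ge1$, that $\mathcal L_{\rm align}(f^*)=0$, and that $\mathcal R(f^*)$, $\delta$ and $1-\sigma$ are at most $c$. Let $\tilde f$ minimize $\widehat{\mathcal R}$ among the $\mathbb S$-valued maps in the Hölder ball that satisfy $\widehat{\mathcal L}_{\rm align}=0$. Then $\mathcal E(\tilde f)\lesssim m/n+\epsilon_1+e^{-cn_t}$.*

## 4 Comparison with Existing Guarantees

The table assumes no shift and $\epsilon_{\mathcal A}\ge\alpha$, and omits factors $n^{\omega}$.

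| Method | Unlabeled term | Labeled term | Lower bound on the unlabeled term |
|---|---|---|---|
| Adv-SSL, as analyzed in [1] | $m^2n^{-\alpha/(32(\alpha+d+1))}$ | $n_t^{-1/2}$ | none |
| Adv-SSL, same budget | $mn^{-\alpha/(\alpha+d+1)}$ | $e^{-cn_t}$ | matching (Theorem 2) |
| Adv-SSL, best budget | $mn^{-2\alpha/d}$ | $e^{-cn_t}$ | matching (Theorems 2, 3) |
| Exactly aligned Hölder encoder | $m/n$ | $e^{-cn_t}$ | not claimed |

## 5 Conclusion

We have determined how the worst-case error of Adv-SSL depends on the sample size, the norm budget, the number of augmentations and the domain shift. The published exponent was too small by a factor of 32, but no budget removes its dependence on dimension.

The results have the following limits. They concern exact minimizers at budgets fixed in advance, not the iterates of a training algorithm. The hard instances have finite support and depend on $n$. Theorem 2 does not cover narrow networks. For bounded $m$, the excess in Theorem 3 is at most a constant multiple of $1-\sigma$, so it dominates the total error only when $m$ grows.

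## A Related Works

**Self-supervised theory.** Finite-sample upper bounds appear in [1, 4, 5, 6]. Lemma 2 refines the population argument of [2], and our fast rate rests on [11]. On the negative side, Saunshi et al. [7] show that an unrestricted class contains bad minimizers when the views of different images are disjoint. In our instances the main parts are connected through their views, the class has controlled complexity, and all minimizers are bad. Assran et al. [8] identified the preference of such losses for balanced clusters, which Theorem 2 exploits at the sample level. We know of no earlier lower bound on the unlabeled sample size of Adv-SSL.

**Norm-constrained networks.** Jiao, Wang and Yang [9] bound the Hölder approximation error above by $\mathcal K^{-\alpha/(d+1)}$ and below by $\mathcal K^{-2\alpha/(d-2\alpha)}$. Their lower bound uses Rademacher complexity, and we borrow that idea in Theorem 3. It does not apply directly, because a network can be invariant without approximating $f^*$. The upper bound was improved in [12, 13], but not to the exponent we need, so Appendix F supplies it. The recursion there lets coefficients vary with the input, as does the two-layer construction of [13]. It also uses a splitting of variables in the spirit of Lupanov's circuit synthesis, and the random-sign flattening of [15].

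## B Discussions on Assumptions

**The term $\mathcal L(f^*)$.** In [1], $\mathcal L(f^*)=0$ is deduced from a partition condition on $\mathbb P_s$. That construction can assign conflicting values to a view shared by two images, and some further hypothesis is necessary. For example, if the only augmentation is a constant map, the assumptions of [1] can hold with a constant $f^*$. All templates then coincide, and the probe carries no information.

**The dimension.** Let the representation have dimension $d^*$ and let $m$ be fixed. If $\mathcal L(f^*)\to0$, $\sigma\to1$ and $\delta\to0$, the first step in the proof of Lemma 2 shows that $\Sigma(f^*)$ approaches a matrix of rank at most $K$. Hence $d^*\le K$. The separation argument of [1] is stated for $d^*>K$ but needs only $d^*\ge K$. So $d^*=K$ is the one case in which both parts of that analysis can hold.

**Normalizations.** The identity augmentation is assumed in [2] and used implicitly in [1]. We allow Hölder radius $H$ because radius one, together with $\Sigma(f^*)=I$, would force every coordinate of $f^*$ to equal $\pm1$ almost surely.

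## C Proof of Theorem 1 and Proposition 1

### C.1 Proof sketch

We bound the error by the probability that the views of an image have scattered representations. This probability is at most a constant times $m\mathcal L_{\rm align}$. We then prove a fast rate for $\mathcal L(\hat f)$ and bound the approximation error.

### C.2 From alignment to classification

**Lemma 1.** *There is a constant $\gamma_0>0$ with the following property. Suppose $z_k\in\mathbb S$ and $p_k\in[p_0,1]$ satisfy $\|\sum_kp_kz_kz_k^\top-I\|_F\le\gamma_0$, and $|\hat\mu_k-z_k|\le\gamma_0$ for all $k$. Then $Q_f(x)=k$ whenever $|f(x)-z_k|\le\gamma_0$.*

*Proof.* The matrix $U$ with columns $\sqrt{p_k}z_k$ is square, so $\|U^\top U-I\|_F=\|UU^\top-I\|_F\le\gamma_0$. Hence $\hat\mu_l^\top f(x)=\mathbf 1\{l=k\}/p_k+O(\gamma_0)$. ∎

Let $R_\gamma(f)=\mathbb P_s\{\max_{i,j}|f(A_ix)-f(A_jx)|>\gamma\}$. If two views have representations more than $\gamma$ apart, then every view is more than $\gamma/2$ from one of these two. This accounts for at least $m$ of the $m^2$ ordered pairs, so
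$$R_\gamma(f)\le m\,\mathbb P\{|f(X_1)-f(X_2)|>\gamma/2\}\le4m\gamma^{-2}\mathcal L_{\rm align}(f).\tag{2}$$

**Lemma 2.** *There are constants $\gamma,c>0$ with the following property. Let $f$ be $\mathbb S$-valued and $\Lambda$-Lipschitz, and suppose that $1-\sigma$, $\Lambda\delta$, $\Lambda\epsilon_1$, $R_\gamma(f)$ and $\mathcal R(f)$ are all at most $c$. Then, with probability at least $1-Ce^{-cn_t}$,*
$$\mathrm{Err}(Q_f)\le1-\sigma+CR_\gamma(f)+C\Lambda\epsilon_1 .$$

*Proof.* Let $G_k$ be the set of images in the $k$-th main part whose represented views have diameter at most $\gamma$. Then $\mathbb P_s(k)(G_k^c)\le1-\sigma+R_\gamma(f)/p_0<1$. Pick $x_k\in G_k$ and put $z_k=f(x_k)$. Every view of every $x\in G_k$ is mapped within $2\gamma+\Lambda\delta\le3\gamma$ of $z_k$. Thus $\Sigma(f)=\sum_kp_kz_kz_k^\top+O(\gamma+c)$, where $p_k$ are the source class probabilities.

The source mean of the represented views of class $k$ is $z_k+O(\gamma+c)$. The target mean differs from it by at most $M\Lambda\epsilon_1$. By Hoeffding's inequality, every $\hat\mu_k$ is within $\gamma$ of its target mean with the stated probability. So Lemma 1 applies if $\gamma\le\gamma_0/4$ and $c\le\gamma$ are small enough.

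The function $\min\{1,(|f(x)-z_k|-3\gamma)_+/\gamma\}$ is $(\Lambda/\gamma)$-Lipschitz, vanishes on $G_k$, and equals one wherever $Q_f\ne k$. Its mean under $\mathbb P_t(k)$ is therefore at most $\mathbb P_s(k)(G_k^c)+\Lambda\epsilon_1/\gamma$. Average over $k$. ∎

### C.3 A fast rate for the risk

We use two published results. First, for any $x_1,\dots,x_n$ in the cube and independent uniform signs $\xi_i$,
$$\mathbb E\sup_g\Big|\sum_i\xi_ig(x_i)\Big|\lesssim\mathcal K\sqrt n,\tag{3}$$
where $g$ ranges over scalar networks of depth $L$, cost at most $\mathcal K$ and arbitrary width ([10]; [9, Lemma 2.3]).

Second, let a uniformly bounded class have worst-case Rademacher complexity $\mathfrak R_n$. By [11, Theorem 1] for the squared loss, with probability at least $1-1/n$ every $u$ in the class satisfies
$$\mathbb Eu^2\le2\widehat{\mathbb E}u^2+C\big(\mathfrak R_n^2\log^3n+n^{-1}\log n\big).\tag{4}$$

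**Lemma 3.** $\mathbb E\mathcal L(\hat f)\le2\inf_{\mathcal F}\mathcal L+C\mathcal K^2\log^3n/n$.

*Proof.* Apply (3) and (4) to $u=f_k(X_1)-f_k(X_2)$ for each $k$. With probability at least $1-K/n$,
$$\mathcal L_{\rm align}\le2\widehat{\mathcal L}_{\rm align}+C\mathcal K^2\log^3n/n\quad\text{on }\mathcal F.$$
Next let $D=\sup_{\mathcal F}\|\widehat\Sigma-\Sigma\|_F$. Write each product as $ab=((a+b)^2-(a-b)^2)/4$. Symmetrization, contraction and (3) give $\mathbb ED\lesssim\mathcal K/\sqrt n$, and bounded differences give $\operatorname{Var}D\lesssim1/n$.

Since $\mathcal R\le2\widehat{\mathcal R}+2D^2$ and $\mathcal L$ is bounded, we obtain $\mathbb E\mathcal L(\hat f)\le2\mathbb E\widehat{\mathcal L}(\hat f)+C\mathcal K^2\log^3n/n$. Finally, each fixed $g\in\mathcal F$ satisfies $\mathbb E\widehat{\mathcal L}(\hat f)\le\mathbb E\widehat{\mathcal L}(g)\le\mathcal L(g)+\lambda B_2^4/n$. ∎

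### C.4 Completing the proofs

*Proof of Theorem 1.* Condition on $\hat f$ and apply Lemma 2 with $\Lambda=\sqrt K\mathcal K$. The conditional excess error is
$$\lesssim R_\gamma(\hat f)+\mathcal R(\hat f)+\mathcal K\epsilon_1+e^{-cn_t}.$$
This bound is trivial when one of the first three terms is too large for the lemma. Now use (2) and Lemma 3.

For (a) and (b), the approximant must take values in $\mathbb S$. For $0<\varepsilon\le1$, put
$$f_\varepsilon=(1-\varepsilon)f^*+\varepsilon\,\frac{B_1+B_2}2\,\frac{f^*}{|f^*|}.$$
This map has bounded Hölder norm, and its values lie at distance at least $\varepsilon(B_2-B_1)/2$ from the complement of $\mathbb S$. Any network $g$ uniformly within that distance of $f_\varepsilon$ is $\mathbb S$-valued and satisfies $\mathcal L(g)\le2\mathcal L(f^*)+C\varepsilon^2$.

Under the conditions of (a), [9, Theorem 3.2] approximates a Hölder ball uniformly with error $O(\mathcal K^{-\alpha/(d+1)})$. For (b), Lemma 6 gives error $O(\mathcal K^{-\alpha/(d/2-\alpha+\theta)})$ with $\theta$ as small as we like. Take $\varepsilon$ of the corresponding order. ∎

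*Proof of Proposition 1.* The map $f^*$ is almost surely feasible. The Hölder ball is uniformly Lipschitz and has a $\gamma/16$-net of constant size in the uniform norm. Let $g$ be the net point nearest to $\tilde f$. No training pair is more than $\gamma/4$ apart under $g$, whereas every pair that is more than $\gamma/2$ apart under $\tilde f$ is.

By a union bound over the net, the population mass of the latter pairs exceeds $t$ with probability at most $Ce^{-nt}$. Hence $\mathbb ER_\gamma(\tilde f)\lesssim m/n$ by (2).

Also $\mathcal R(\tilde f)\le4\mathcal R(f^*)+6D^2$, with $D$ now taken over the Hölder ball. A finer finite net and Hoeffding's inequality make $D$ smaller than any fixed constant with probability $1-Ce^{-cn}$. Apply Lemma 2 as before. ∎

## D Proof of Theorem 2

### D.1 Proof sketch

Class 1 is slightly too light to supply unit variance, even at the largest permitted norm. In the population, borrowing mass from another class costs more in alignment than it saves. In the sample, some pairs are disconnected from the rest of their class and can be borrowed for free. Every minimizer borrows all of them.

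### D.2 The instance

Fix disjoint closed dyadic intervals $I_k,I_k'\subset[0,1)$ of equal length, for $1\le k\le K$. Let $S_k$ and $S_k'$ be the slabs of the cube in which $x_1\in I_k$ and $x_1\in I'_k$. Class $k$ is supported in $S_k\cup S_k'$.

Choose a power of two $q$ with $q^d\asymp\min\{\mathcal K_0^{2-\omega},n/m\}$ and a small implied constant. Let $a_{k,1},\dots,a_{k,N}$ be the points of $q^{-1}\{0,\dots,q-1\}^d$ whose first coordinate lies in the right half of $I_k$. Then $N\asymp q^d$. Number them so that $a_{k,1}$ lies over the midpoint of $I_k$. The *hub* of class $k$ is $h_k=a_{k,1}-te_1\in S_k$, where $t=C/\mathcal K_0$.

For $k\in\{2,3\}$, let $a'_{k,i}$ be the translate of $a_{k,i}$ in $S_k'$, and call $\{a_{k,i},a'_{k,i}\}$ a *gadget*. Put
$$\Delta=(N/n+n^{-1/2})\log n,\qquad p_1=\frac{1-\Delta}{B_2^2},\qquad p=\frac{1-p_1}{K-1}.$$
Then $\Delta\log n\to0$, and $p$ converges to an interior point of $[B_2^{-2},B_1^{-2}]$.

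**Laws.** In the source, class 1 has mass $p_1$ and every other class has mass $p$. In each gadget, $a$ has mass $m/n$ and $a'$ has mass $1/n$. The rest of each class sits at its hub, which retains at least half of the class. The target is obtained by moving mass $\nu_0=p\min\{1/4,\epsilon_1/t\}$ from $h_k$ to $a_{k,1}$ for $k=2,3$. Assumption 3 holds.

**Augmentations.** The map $A_2$ sends $S_k\cup S_k'$ to $h_k$. Each of $A_3,\dots,A_m$ sends $S_k$ to $h_k$ and translates $S_k'$ onto $S_k$. Kirszbraun's theorem, followed by projection onto the cube, extends these maps with bounded Lipschitz constants. They preserve labels, and $\sigma=1$, $\delta=0$.

### D.3 Rigidity of the minimizers

Let $\pi$ be either the population law or the empirical law of the training pairs, and let $\mathcal L_\pi$ be the corresponding risk. Let $Z$ be a set that contains $h_1$ but no other hub, such that $X_1\in Z$ if and only if $X_2\in Z$, $\pi$-almost surely. Put
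$$\Delta_\pi=1-B_2^2\,\pi\{X_1\in Z\},\qquad\pi_k=\pi\{X_1\in(S_k\cup S_k')\setminus Z\}\quad(k\ge2).$$

**Lemma 4.** *Suppose that every $\pi_k$ lies in $[B_2^{-2},B_1^{-2}]$ and that $0<\Delta_\pi<1/(2\lambda J)$. Suppose also that every real function $\varphi$ vanishing at $h_2,\dots,h_K$ satisfies*
$$\mathbb E_\pi[\varphi(X_1)\varphi(X_2)\mathbf 1\{X_1\notin Z\}]\le J\,\mathbb E_\pi(\varphi(X_1)-\varphi(X_2))^2.\tag{5}$$
*Then the minimum of $\mathcal L_\pi$ over all $\mathbb S$-valued maps is $\lambda\Delta_\pi^2$. It is attained by the map $f_Z$ that equals $B_2e_1$ on $Z$ and $\pi_k^{-1/2}e_k$ on the rest of class $k$. Every minimizer takes at most two values on the points of $Z$ charged by $\pi$.*

*Proof.* The map $f_Z$ has zero alignment loss and cross-covariance $\operatorname{diag}(1-\Delta_\pi,1,\dots,1)$, so its risk is $\lambda\Delta_\pi^2$.

Given any $f$, choose a unit vector $u$ orthogonal to $f(h_2),\dots,f(h_K)$, and set $\varphi=u^\top f$. Define the nonnegative quantities
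$$A=\mathbb E_\pi(\varphi(X_1)-\varphi(X_2))^2,\qquad T=\mathbb E_\pi[(B_2^2-\varphi(X_1)\varphi(X_2))\mathbf 1\{X_1\in Z\}].$$
By (5), the number $v=1-\mathbb E_\pi\varphi(X_1)\varphi(X_2)$ is at least $\Delta_\pi+T-JA$. Since $v^2\ge\Delta_\pi^2+2\Delta_\pi(v-\Delta_\pi)$,
$$\mathcal L_\pi(f)\ge A+\lambda v^2\ge\lambda\Delta_\pi^2+(1-2\lambda J\Delta_\pi)A+2\lambda\Delta_\pi T.$$
A minimizer therefore has $T=0$. As $|f|\le B_2$, this forces $f=\pm B_2u$ on the charged points of $Z$. ∎

### D.4 The population minimizer

Take $Z=\{h_1\}$, so that $\Delta_\pi=\Delta$ and $\pi_k=p$. One gadget contributes
$$\frac mn\Big(\frac{\varphi(a)}m\Big)^2+\frac1n\Big(\frac{\varphi(a')+(m-2)\varphi(a)}m\Big)^2\le\frac1n\Big(\varphi(a)^2+\frac{\varphi(a')^2}m\Big)$$
to the left side of (5). Since $m\ge3$, it contributes at least
$$\frac1n\Big(\varphi(a)^2+\frac2{3m}(\varphi(a')-\varphi(a))^2\Big)$$
to the expectation on the right. Using $\varphi(a')^2\le2\varphi(a)^2+2(\varphi(a')-\varphi(a))^2$, we get (5) with $J=3$.

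So $f_Z$ is a population minimizer, with risk $\lambda\Delta^2$. Take it constant on each slab, and interpolate its radius and direction smoothly in $x_1$ between the slabs. This gives Assumption 1 and part (a).

### D.5 The empirical minimizers

View the sampled pairs as the edges of a graph. Let $Z$ consist of $h_1$ and all sampled points that are not connected to any of $h_2,\dots,h_K$.

Call a pair *inner* if it contains no hub. One draw gives an inner pair of a specified gadget with probability at most $2/n$. By the Chernoff, Markov and Chebyshev inequalities, the following hold with probability $1-o(1)$:

- each gadget has at most $\log n$ inner pairs;
- there are at most $N\sqrt{\log n}$ inner pairs in total;
- each class frequency is within $\sqrt{\log n/n}$ of its mean.

Every pair in $Z$ is either inner or equal to $(h_1,h_1)$. Hence $\Delta_\pi=(1+o(1))\Delta$ and $\pi_k=p+o(1)$.

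Only inner pairs contribute to the left side of (5). A sampled gadget point outside $Z$ reaches its hub along at most two edges. Its value of $\varphi^2$ is thus at most twice the sum of the squared increments over the edges that meet its gadget. These edge sets are disjoint for different gadgets. So (5) holds with $J=2\log n$, and Lemma 4 applies.

It remains to realize $f_Z$ in $\mathcal F$, using the tools of Appendix F. By Lemma 5, a network $y$ of cost $O(q^{d/2+\theta})$ equals $1-k$ at the class-$k$ gadget points in $Z$, and zero at the other gadget points. Let $w(x_1)$ be piecewise linear, of cost $O(1/t)$, equal to one at gadget points and zero at hubs. Let $g_0(x_1)$ have bounded cost and equal $k$ on $I_k\cup I_k'$. On the support of $\mathbb P_s$, the network $g=g_0+w\odot_2y$ equals $1$ on $Z$ and $k$ on the rest of class $k$.

Now take a polygonal path $\Gamma:\mathbb R\to\mathbb S$, constant outside $[1,K]$, with $\Gamma(1)=B_2e_1$ and $\Gamma(k)=\pi_k^{-1/2}e_k$ for $k\ge2$. Radial segments joined to a fixed polygon near the middle sphere of $\mathbb S$ give such a path with bounded cost and width. Then $\Gamma\circ g$ is $\mathbb S$-valued everywhere and agrees with $f_Z$ on the sample. Its cost is $O(q^{d/2+\theta}+1/t)$, which is at most $\mathcal K_0$ by the choice of $q$ and $t$ when $(2-\omega)(1/2+\theta/d)\le1$.

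Consequently, for every $\mathcal K\ge\mathcal K_0$, each minimizer over $\mathcal F$ is a minimizer over all $\mathbb S$-valued maps. By Lemma 4, it takes at most two values on $Z$.

### D.6 The downstream error

Let $E_i$ be the event that, for both $k=2$ and $k=3$, exactly one sampled pair meets gadget $(k,i)$ and this pair is $(a_{k,i},a_{k,i})$. One draw meets a given gadget with probability at most $3/n$. It produces $(a,a)$ with probability at least $(1-2/m)^2/n\ge1/(9n)$. Therefore
$$\mathbb P(E_i)\ge n(n-1)(9n)^{-2}(1-6/n)^{n-2}\ge c_0>0 .$$
On $E_i$, both $a_{2,i}$ and $a_{3,i}$ lie in $Z$. Each has target mass $\nu_i=m/n+\nu_0\mathbf 1\{i=1\}$.

The variable $Y=\sum_{i\ge1}\nu_i\mathbf 1_{E_i}$ is at most $\nu=mN/n+\nu_0$ and has mean at least $c_0\nu$. So $Y\ge c_0\nu/2$ with probability at least $c_0/2$. Intersect this event with the one in D.5.

Each of the classes $1,2,3$ now has target mass at least $\min\{p_1,Y\}$ in $Z$. But $h\circ\hat f$ uses at most two labels on $Z$, so one of these three masses is entirely misclassified. This proves (b).

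For the variant, take $p_1=p=1/K$. The class-constant encoder with values $\sqrt Ke_k$ has zero risk. In $f_Z$, replace $B_2$ by $\pi\{X_1\in Z\}^{-1/2}$. The resulting network has zero empirical risk and is constant on $Z$, so the same bound holds for it. ∎

## E Proof of Theorem 3

### E.1 Proof sketch

We place outliers on $J$ levels between the hub of class 2 and a point of class 1. Each outlier is attached at random to the anchor of its own level or to that of the next. A Hölder function can follow these choices exactly, but a cheap network cannot correlate with them. A telescoping sum then forces the network to be nearly constant along the chain, unless it pays more than it would to cut the class-1 point from its own hub.

### E.2 The instance

Use the slabs $S_k$ of Appendix D. Choose an integer $q\asymp\mathcal K_0^{2/(d-2\alpha)}$ with a large implied constant, and put $J=\lceil q^\alpha\rceil\ge q$. Then $J^2\asymp\mathcal K_0^\beta$.

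**The chain.** In $I_2\times[0,1]^{d-2}$, fix a closed cube $V$ and a point $v_0\notin V$. The *anchors* are $b_j=(v_0,j/J)$ for $0\le j\le J$. From a grid of spacing $1/q$ in $V$, select $r=\lceil J/q\rceil$ disjoint groups of $2T$ points each, with $T\asymp q^d/J$. For $0\le j<J$, *level* $j$ consists of the points $(v,j/J)$ with $v$ in group $j\bmod r$. There are $N=2TJ\asymp q^d$ chain points, and they are $1/q$-separated in the maximum norm.

Split each level into $T$ pairs, and give the two members of each pair opposite signs $\chi(x)$. Choose the orientations independently at random. By (3) and Lévy's maximal inequality, some choice satisfies
$$\max_{j\le J}\ \sup_g\Big|\frac1N\sum_{\mathrm{level}(x)<j}\chi(x)g(x)\Big|\lesssim\frac{\mathcal K_0}{\sqrt N},\tag{6}$$
where $g$ ranges over networks of depth $L$ and cost at most $\mathcal K_0$. Fix this choice. For $x$ on level $j$, put $b(x)=b_{j+1}$ if $\chi(x)=1$, and $b(x)=b_j$ otherwise.

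**The law.** Let $h_2=b_0$, and fix hubs $h_k\in S_k$ for $k\ne2$. Each class has mass $1/K$, of which $s/K$ consists of outliers.

- The outliers of class 3 are spread uniformly over the chain points.
- For $k\ne3$, class $k$ has a single outlier $o_k\in S_3$ within distance $1/n$ of $h_3$. These points and $h_3$ are distinct.
- The point $b_J$ belongs to class 1 and has mass $\nu=c_1\min\{1,ms/J^2\}$, where $c_1$ is small.
- All remaining mass sits at the hubs.

**Augmentations.** For a chain point $x$, set $A_ix=b(x)$ when $i>\lceil m/2\rceil$. Set $A_mb_J=h_1$. In all other cases, $A_i$ fixes the points of the support.

For distinct chain points, $|b(x)-b(x')|\le|x_d-x_d'|+1/J\le2|x-x'|$. Any other two support points are either a constant distance apart or both fixed. So the maps extend to the cube with bounded Lipschitz constants. The main parts are $\{h_1,b_J\}$ and $\{h_k\}$ for $k\ge2$, which gives $1-\sigma=s$ and $\delta=0$.

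**A smooth encoder of zero risk.** Let $\psi$ be a smooth bump supported in $(-1/2,1/2)^d$ with $\psi(0)=1$. Put $g^*=k$ on $S_k$ for $k\ne2$, and
$$g^*(x)=2-x_d-\frac1J\sum_{x':\,\chi(x')=1}\psi(q(x-x'))\quad\text{on }S_2.$$
Join these pieces by a smooth partition of unity in $x_1$. The bumps are disjoint and $q^\alpha\le J$, so $g^*$ has bounded Hölder norm. Moreover, $g^*(x)=g^*(b(x))$ on the chain and $g^*(b_J)=g^*(h_1)=1$. Thus $g^*$ is invariant under the augmentations.

Let $\Gamma_0$ be a fixed smooth curve on the sphere of radius $\sqrt K$ with $\Gamma_0(k)=\sqrt Ke_k$. Then $\Sigma_0=\Sigma(\Gamma_0\circ g^*)=I+O(s)$. For small $s$, the encoder $f^*=\Sigma_0^{-1/2}\Gamma_0\circ g^*$ is $\mathbb S$-valued, has bounded Hölder norm, and satisfies $\mathcal L(f^*)=0$.

### E.3 Every minimizer collapses the chain

We have $N\asymp\mathcal K_0^{\beta+2}$, so $ns/N\gtrsim\log^2n$. The following events hold together with probability at least $1/2$, and none of them involves $\hat f$.

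1. At most a fraction $20\nu/m$ of the pairs join $b_J$ to $h_1$. This follows from Markov's inequality.
2. Each chain point $x$ is paired with $b(x)$ at least $ns/(4KN)$ times. The mean count is at least $4ns/(9KN)$, so a Chernoff bound applies.
3. Each hub has frequency $1/K+O(s+\nu)+o(1)$ among the unlabeled images.
4. In each class, all but a fraction $C(s+\nu)$ of the labeled images are the hub. This again follows from Markov's inequality.

Let $\pi_k$ be the fraction of pairs with both members in $S_k$. By event 3, $\pi_k^{-1/2}e_k\in\mathbb S$. A polygonal function of $x_1$ with these values on the slabs belongs to $\mathcal F$, as in D.5. Only the pairs in event 1 contribute to its empirical risk. Hence every minimizer satisfies $\widehat{\mathcal L}(\hat f)\lesssim\nu/m$. By event 2,
$$\eta^2:=\frac1N\sum_{x\text{ in the chain}}|\hat f(x)-\hat f(b(x))|^2\lesssim\frac\nu{ms}\le\frac{c_1}{J^2}.\tag{7}$$

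The signs are balanced on each level, so the following sum telescopes:
$$\frac1N\sum_{\mathrm{level}(x)<j}\chi(x)\hat f(b(x))=\frac{\hat f(b_j)-\hat f(b_0)}{2J}.$$
Replacing $\hat f(b(x))$ by $\hat f(x)$ changes the left side by at most $\eta$. Applying (6) to each coordinate gives
$$\max_j|\hat f(b_j)-\hat f(h_2)|\le2J\eta+\frac{CJ\mathcal K_0}{\sqrt N}\lesssim\sqrt{c_1}+\mathcal K_0q^{\alpha-d/2}.$$
Our choices of $c_1$ and $q$ make this maximum at most $\gamma_0/2$.

Put $z_k=\hat f(h_k)$. Events 3 and 4, together with $\widehat{\mathcal R}(\hat f)\lesssim\nu/m$, verify the hypotheses of Lemma 1 with $p_k=1/K$. Three groups of points are then misclassified.

- The point $b_J$ receives label 2.
- Each $o_k$ receives label 3, since $|\hat f(o_k)-z_3|\le\sqrt K\mathcal K_0/n=o(1)$.
- Each chain point with $|\hat f(x)-\hat f(b(x))|\le\gamma_0/2$ receives label 2.

By (7), the other chain points have total mass $O(s\eta^2)=O(\nu/m)$, which is at most $\nu/2$ for $m\ge m_0$. Therefore $\mathrm{Err}(Q_{\hat f})\ge s+\nu/2$. Since $J^2\asymp\mathcal K_0^\beta$, the theorem follows. ∎

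## F Auxiliary Lemmas

### F.1 Operations on networks

We use the following rules from [9, Proposition 2.5]:
$$\kappa\Big(\sum_ic_ig_i\Big)\le\sum_i|c_i|\kappa(g_i),\qquad\kappa\big(\phi(g_1,\dots,g_r)\big)\le\kappa(\phi)\max\{1,\kappa(g_1),\dots,\kappa(g_r)\}.$$
Widths add in a linear combination, and depths add in a composition. An affine change of input with bounded coefficients multiplies the cost by at most a constant. A piecewise linear function on a fixed interval costs at most a constant times the sum of the absolute values of its initial value, its initial slope and its changes of slope.

For $a>0$, define the gate
$$w\odot_ay=\tfrac12\big(|y+aw|-|y-aw|\big).$$
It equals $wy$ when $w=\pm1$ and $|y|\le a$. It equals zero when $w=0$, whatever the value of $y$. By homogeneity, it costs at most $2\kappa(y)+2a\kappa(w)$ and uses one more layer.

### F.2 Memorization at square-root cost

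**Lemma 5.** *Let $d\ge4$ and $\theta>0$. For every power of two $q$ and every $y:\{0,\dots,q-1\}^d\to[-1,1]$, there is a network that equals $y(i)$ on each core $(i+[0,1/2]^d)/q$. Its depth depends only on $d$ and $\theta$, its width is polynomial in $q$, and its cost is $O(q^{d/2+\theta})$.*

*Proof.* We write $\tilde O$ to hide powers of $\log(2q)$. The case $q=1$ is trivial, so let $q\ge2$ and put $b=d\log_2q$.

On the cores, each of the $b$ binary digits of $i$ is a piecewise linear function of one coordinate, of cost $O(q^2)$. A parity of digits is a piecewise linear function of their sum, so it costs $\tilde O(q^2)$ at depth two. Consider a function bounded by one that depends on $\log_2U$ of the digits. By Parseval's identity, its Walsh coefficients have $\ell_1$ norm at most $\sqrt U$. It therefore costs
$$\tilde O(\sqrt U\,q^2).\tag{8}$$
Taking $U=q^d$ gives cost $\tilde O(q^{d/2+\theta})$ with $\theta=2$.

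Assume this cost bound for some $\theta>0$. We prove it for $\theta'=4\theta/(d+2\theta)$, using two more layers. Let $q'$ be the largest power of two not exceeding $q^{4/(d+2\theta)}$. Then $q'\le q/2$ and $(q')^{d/2+\theta}\le q^2$. Write $i=(q/q')v+u$, where $v$ is the coarse index and the remainder $u$ takes $U=(q/q')^d$ values.

For signs $D(u)$ and parities $\chi_S$ of the digits of $u$, put
$$c_S(v)=\frac1U\sum_uD(u)y(u,v)\chi_S(u),\qquad a=2\sqrt{b/U}.$$
If the signs are independent and uniform, Hoeffding's inequality gives $\mathbb P\{|c_S(v)|>a\}\le2e^{-2b}$. There are $2^b$ pairs $(S,v)$, so we can fix signs for which all $|c_S(v)|\le a$. By the induction hypothesis, a network $g_S$ of cost $\tilde O(aq^2)$ equals $c_S(v)$ on the coarse cores.

Let $e(u)\in\{0,1\}^d$ list the leading digits of the coordinates of $u$. If $x$ lies in the fine core with index $(u,v)$, then $x-e(u)/(2q')$ lies in the coarse core with index $v$. Realize $D_e(u)=D(u)\mathbf 1\{e(u)=e\}$ using (8), and form
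$$\sum_{e\in\{0,1\}^d}D_e\odot_1\Big[\sum_S\chi_S\odot_ag_S\Big(x-\frac e{2q'}\Big)\Big].$$
For $e=e(u)$, the bracket equals $D(u)y(u,v)$ by Walsh inversion. For every other $e$, the outer gate returns zero. So the network equals $y(u,v)$, and its cost is
$$\tilde O(\sqrt Uq^2+Uaq^2)=\tilde O(q^{d/2+\theta'}).$$
Its width remains polynomial in $q$.

Since $d\ge4$, we have $1/\theta'\ge1/\theta+1/2$. The exponents therefore tend to zero, and finitely many steps prove the lemma. ∎

### F.3 Approximation of Hölder functions

**Lemma 6.** *Let $d\ge4$, $\alpha<d/2$ and $\theta>0$. For every $q\ge1$, a function of bounded $\alpha$-Hölder norm is uniformly within $O(q^{-\alpha})$ of a network of bounded depth, width polynomial in $q$, and cost $O(q^{d/2-\alpha+\theta})$.*

*Proof.* Let $B$ be the cardinal B-spline of order $r\ge\max\{3,\alpha+1\}$, supported on $[0,r]$. By the multilevel spline expansion [14], the function equals
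$$\sum_{j\ge0:\,2^j\le q}\ \sum_ic_{j,i}\prod_{l=1}^dB(2^jx_l-i_l)+O(q^{-\alpha})$$
on the cube, with $|c_{j,i}|\le C2^{-j\alpha}$.

Fix $j$ and a residue class of $i$ modulo $2r$. After an affine change of input with bounded coefficients, the supports in this class are cores of a dyadic grid of resolution $O(2^j)$. Their sum can thus be written as
$$C2^{-j\alpha}\,y(x)\prod_{l=1}^d\tilde B_l(x_l).$$
Here $y$ is a network from Lemma 5, clipped to $[-1,1]$, and each $\tilde B_l$ is a periodized spline with values in $[0,1]$.

Since $|\tilde B_l''|\lesssim4^j$, piecewise linear interpolation approximates $\tilde B_l$ within $q^{-\alpha}$ at cost $O(4^j)$ and polynomial width. By [9, Lemma 3.6], the product of $d+1$ numbers in $[-1,1]$ is approximated within $O(k^{-2})$ by a network of bounded depth, bounded cost and width $O(k)$. Take $k=\lceil q^{\alpha/2}\rceil$.

Level $j$ is then realized with error $O(2^{-j\alpha}q^{-\alpha})$ and cost $O\big(2^{-j\alpha}(2^{j(d/2+\theta)}+4^j)\big)$. Summing over $j$ and using $d/2\ge2$ proves the lemma. ∎
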